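\documentclass[final]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[comma,authoryear]{natbib}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Pairwise information for Gaussian copulas]{Pairwise information and optimal tests of independence and randomness for Gaussian copulas with arbitrary margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much of the dependence in a Gaussian copula model with arbitrary margins is carried by pairs. The Kullback--Leibler divergence from independence is shown to lie between two multiples of the sum of the pairwise mutual informations. The constants involve the extreme eigenvalues of the latent correlation matrix, but neither the dimension nor the margins, and they tend to one as this matrix approaches the identity. The result covers both random vectors and time series. It yields an explicit approximation of the likelihood built from bivariate laws. It also implies that weighted van der Waerden covariances attain the Neyman--Pearson power of a statistician who knows the margins, with any number of components or lags, and for data so sparse that the latent alternatives are not contiguous.
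\end{abstract}

\maketitle

\section{Introduction}

Anyone testing independence of many variables has to decide whether looking at pairs is enough. The question arises in two settings: (i) the non-serial case, where one observes $n$ independent copies of a random vector and tests that its components are independent; (ii) the serial case, where one observes $n$ consecutive values of a stationary series and tests that they are iid. In both, the margins may be continuous, discrete or mixed.

For continuous margins, locally optimal rank tests were obtained by \citet{GV} for bivariate copulas and by \citet{HIP} for time series, and \citet{BP} studied M\"obius statistics in growing dimension. For arbitrary margins, \citet{GNRM} and \citet{Nasri} based their tests on the multilinear copula. \citet{NR} then attached a copula-based covariance to each subset of components and computed its local power. For the Gaussian family, they found that only pairs have a non-zero asymptotic mean, and that the van der Waerden scores are the best in their class for every choice of margins. In their analysis, the dimension and the margins are fixed, and the latent copulas are contiguous to independence. They also suggested studying divergences of the multilinear copula density.

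Gaussian copulas are standard models for mixed data and count series \citep{Hoff,Jia}, so it is natural to ask whether this first-order finding reflects a general fact. The obstacle is that ties destroy the pairwise structure of the Gaussian law. The likelihood becomes the probability of a high-dimensional rectangle, and interactions of higher order appear \citep{MOB}. One can always bound the information in the data by the information in the latent Gaussian vector, but this bound ignores the margins and is far too large for rare events or zero-inflated data. Poisson approximations for Gaussian exceedances \citep{HJ} do use rarity, but their error terms are linear in the covariances, while information is locally quadratic. Finer estimates are known for random geometric graphs \citep{LMSY,DMSWX}. These concern randomly drawn directions and a common threshold, rather than a given correlation matrix and given margins.

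Our main result is the following. Let $\cI$ be the Kullback--Leibler divergence from independence of a vector with a Gaussian copula, and let $I_{jk}$ be the mutual information of components $j$ and $k$. Then, in every dimension and for all margins,
$$
\frac1\Lambda\sum_{j<k}I_{jk}\;\le\;\cI\;\le\;\frac1\lambda\sum_{j<k}(1+|\rho_{jk}|)\,I_{jk},
$$
where $\lambda$ and $\Lambda$ are the extreme eigenvalues of the latent correlation matrix $(\rho_{jk})$. The lower bound follows quickly from the Brascamp--Lieb inequality in the form given by \citet{CDP}. The upper bound is the main contribution. Its proof differentiates entropies along a heat flow, as in \citet{Stam} and \citet{CC}; the flow can also be viewed as a stochastic localisation \citep{Eldan}. The new ingredients are a reduction of the derivative to pairs and an inequality for the Fisher information of a discretised bivariate normal vector.

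Section \ref{sec:def} sets up the notation. Section \ref{sec:ineq} states the inequalities and discusses their sharpness. In Section \ref{sec:power}, we use them to approximate the likelihood and to prove the optimality of van der Waerden statistics among all tests. Auxiliary results and proofs are in the appendices.

\section{Multilinear copulas and associated information measures}\label{sec:def}

Let $R=(\rho_{jk})$ be a positive definite $d\times d$ correlation matrix, with smallest eigenvalue $\lambda$ and largest eigenvalue $\Lambda$. Let $Z\sim N_d(0,R)$, let $F_1,\ldots,F_d$ be arbitrary cdfs, and set $X_j=F_j^{-1}\{\Phi(Z_j)\}$. Each value of $X_j$ corresponds to an interval of values of $Z_j$, called a cell. Write $P$ for the law of $X$ and $P_0$ for the product of its margins, with expectations $E$ and $E_0$. These two laws are equivalent. Set
$$
\cI=\KL(P\,\|\,P_0),\qquad I_{jk}=I(X_j;X_k),\qquad \cI_2=\sum_{j<k}I_{jk},
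$$
where $I(\cdot\,;\cdot)$ denotes mutual information. All are finite, being at most their values for $Z$.

For a cdf $G$, let $\Delta_G(x)=G(x)-G(x-)$. The multilinear copula of $X$ is the cdf of the vector with components $F_j(X_j-)+W_j\Delta_{F_j}(X_j)$, where the $W_j$ are iid uniform and independent of $X$. Since $X$ can be recovered from this vector, $\cI=\int c^\maltese\log c^\maltese$, where $c^\maltese$ is the multilinear copula density. The associated van der Waerden score \citep{NR} is
$$
\cK_G(x)=\int_0^1\Phi^{-1}\{G(x-)+s\Delta_G(x)\}\,ds .
$$
For a non-degenerate margin $F_j$, set
$$
m_j=\cK_{F_j}(X_j)=E(Z_j\mid X_j),\quad \varsigma_j^2=E m_j^2,\quad q_j=1-\max_x\Delta_{F_j}(x),\quad \tau_j^2=\log(e/q_j).
$$
A small $q_j$ means that the data are sparse. By Lemma \ref{lem:herm}, $\varsigma_j^2$ is of exact order $q_j\tau_j^2$.

Both testing problems fit this framework once all observations are stacked into one vector. The matrix $R$ is then block diagonal in the non-serial case and Toeplitz in the serial case. Below, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $C$ is a universal constant that may change from line to line.

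\section{Information inequalities for arbitrary distributions}\label{sec:ineq}

The next theorem is proven in Appendices \ref{app:main} and \ref{app:Q}.

\begin{thm}\label{thm:main}
For every $d$, every positive definite $R$ and all margins,
\begin{equation}\label{eq:main}
\frac1\Lambda\sum_{j<k}I_{jk}\le\cI\le\frac1\lambda\sum_{j<k}(1+|\rho_{jk}|)\,I_{jk}.
\end{equation}
In addition,
\begin{equation}\label{eq:log}
\cI\le e\,\lceil 2\log(1/\lambda)\rceil\sum_{j<k}\frac{1+|\rho_{jk}|}{1-|\rho_{jk}|}\,I_{jk}.
\end{equation}
\end{thm}

In particular, $\cI=\{1+O(\|R-\mathrm{Id}\|)\}\,\cI_2$ as $\|R-\mathrm{Id}\|\to0$, uniformly in the dimension and the margins.

\begin{example}
Take continuous margins and $\rho_{jk}=(\mu-1)/(d-1)$, with $\mu>0$. One eigenvalue equals $\mu$ and the others tend to $1$ as $d\to\infty$. Since $\cI=-\frac12\log\det R$, one finds
$$
\cI/\cI_2\longrightarrow 2(\mu-1-\log\mu)/(\mu-1)^2 .
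$$
This is equivalent to $2/\mu$ as $\mu\to\infty$, and to $2\log(1/\mu)$ as $\mu\to0$. Hence the factor $1/\Lambda$ in \eqref{eq:main} and the logarithmic factor in \eqref{eq:log} are asymptotically optimal, up to the constants $2$ and $e$.
\end{example}

\begin{remark}
The upper bounds use the fact that $X_j$ is a monotone function of $Z_j$. Indeed, let $Z_2,\ldots,Z_d$ be independent and let $\rho_{1k}=\rho=(d-1)^{-1/2}/2$, so that $\lambda=1/2$. For the vector $(|Z_1|,Z_2,\ldots,Z_d)$, $\cI$ is positive and does not depend on $d$. However, bounding mutual information by the chi-square divergence gives $\cI_2\le(d-1)\rho^4/(1-\rho^4)\to0$. The bounds do not extend to all copulas either, since the trivariate Farlie--Gumbel--Morgenstern copula can have $\cI_2=0<\cI$.
\end{remark}

Pinsker's inequality and \eqref{eq:main} show that weak pairwise dependence rules out detection by any method.

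\begin{corollary}
For any test of $P_0$ against $P$, the power exceeds the size by at most $(\cI_2/\lambda)^{1/2}$.
\end{corollary}

In the serial case, the theorem controls the information contained in the whole past.

\begin{corollary}
Let $Y_t=F^{-1}\{\Phi(Z_t)\}$, where $(Z_t)$ is a standard stationary Gaussian series with autocorrelations $\rho_h=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ih\omega}f(\omega)d\omega$. If $0<\lambda\le f\le\Lambda$, then for every $F$,
$$
\frac1\Lambda\sum_{h\ge1}I(Y_0;Y_h)\le I(Y_0;Y_{-1},Y_{-2},\ldots)\le\frac1\lambda\sum_{h\ge1}(1+|\rho_h|)\,I(Y_0;Y_h).
$$
\end{corollary}

\begin{proof}
The correlation matrix of $(Z_1,\ldots,Z_n)$ has its spectrum in $[\lambda,\Lambda]$. By the chain rule, the divergence $\cI$ of $(Y_1,\ldots,Y_n)$ is $\sum_{t=1}^{n-1}I(Y_0;Y_{-1},\ldots,Y_{-t})$, and these terms increase to the middle member. Divide \eqref{eq:main} by $n$ and let $n\to\infty$.
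\end{proof}

\section{Contiguous alternatives and optimal power}\label{sec:power}

\subsection{A likelihood built from pairs}

Let $L_{jk}$ be the density of $(X_j,X_k)$ with respect to the product of its margins. Define a probability measure $Q$, one coordinate at a time, by
$$
\frac{dQ}{dP_0}(x)=\prod_{k=2}^d\frac{\prod_{j<k}L_{jk}(x_j,x_k)^{1/\Lambda}}{N_k(x_1,\ldots,x_{k-1})},\qquad
N_k=\int\prod_{j<k}L_{jk}(x_j,y)^{1/\Lambda}\,dF_k(y).
$$
This involves only bivariate laws and one-dimensional integrals.

\begin{thm}\label{thm:Q}
Set $\delta=(1+\max_{j<k}|\rho_{jk}|)/\lambda-1/\Lambda$. Then $\KL(P\,\|\,Q)\le\delta\,\cI_2$. At every level, the power under $P$ of the Neyman--Pearson test of $P_0$ against $Q$ is within $(2\delta\,\cI_2)^{1/2}$ of the best possible power.
\end{thm}

If $\|R-\mathrm{Id}\|\le1/2$, then $\delta\le5\|R-\mathrm{Id}\|$. So this test is asymptotically optimal whenever $\|R-\mathrm{Id}\|\to0$ and $\cI_2$ stays bounded, with no condition on the margins. It does require them to be known, and we now turn to rank tests.

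\subsection{Van der Waerden statistics}

The margins, the correlations and, in the non-serial case, the number of components may all depend on $n$. Index the stacked observations by $a$, so that $a=(i,j)$ in the non-serial case and $a=t$ in the serial case. Let $A$ be the matrix with zero diagonal and entries $A_{ab}=\rho_{ab}\varsigma_a\varsigma_b$, and set
$$
\sigma_n^2=\sum_{a<b}A_{ab}^2,\qquad \eta_n=\max_{a\neq b}|\rho_{ab}|\tau_a\tau_b .
$$

\begin{ass}\label{hyp}
As $n\to\infty$, {\rm(i)} $\sigma_n\to\sigma\in(0,\infty)$; {\rm(ii)} $\|A\|\to0$; {\rm(iii)} $\lambda\to1$, $\eta_n\to0$ and $n\min_aq_a\to\infty$.
\end{ass}

In the non-serial case, (ii) follows from (i), because $\|A\|^2\le2\sigma_n^2/n$. If the $q_a$ are bounded away from zero, (iii) follows from (ii). For sparse margins, $\Lambda$ is allowed to tend to infinity.

Let $\widehat m_a=\cK_{G}(X_a)$, where $G$ is the empirical cdf of the component, or of the series, to which $X_a$ belongs. Let $\widehat\varsigma_a^2=\int\cK_G^2\,dG$. Define the rank statistic
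$$
T_n=\widehat S_n/\widehat\sigma_n,\qquad \widehat S_n=\sum_{a<b}\rho_{ab}\widehat m_a\widehat m_b,\qquad \widehat\sigma_n^2=\sum_{a<b}\rho_{ab}^2\,\widehat\varsigma_a^2\,\widehat\varsigma_b^2,
$$
with $0/0=0$. Thus $\widehat S_n$ is a weighted sum of the pairwise van der Waerden covariances of \citet{NR}, taken without circular extension in the serial case. The weights need only be known up to a positive factor. The next result is proven in Appendix \ref{app:lan}.

\begin{thm}\label{thm:lan}
Under Assumption \ref{hyp}, in both the non-serial and the serial case,
$$
\log\frac{dP}{dP_0}=\sigma T_n-\frac{\sigma^2}2+o_{P_0}(1).
$$
Moreover, $T_n$ converges in law to $N(0,1)$ under $P_0$ and to $N(\sigma,1)$ under $P$. The test that rejects when $T_n>z_\alpha=\Phi^{-1}(1-\alpha)$ has limiting level $\alpha$ and limiting power $\Phi(\sigma-z_\alpha)$. No sequence of tests of limiting level $\alpha$ has a larger limiting power, even if it uses the true margins.
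\end{thm}

\begin{example}
Consider a Bernoulli series with success probability $q=n^{-3/4}$. For $h\ge1$, let $\rho_h=\rho\,(1-h/\ell)_+$, with $\ell=\lfloor n^{3/4}\rfloor$ and $\rho=b\,\varsigma^{-2}(n\ell)^{-1/2}$, $b>0$. Then $\lambda\ge1-\rho$, both $\eta_n$ and $\|A\|$ are $O(n^{-1/8})$, and $\sigma^2=b^2/3$. So Theorem \ref{thm:lan} applies. Yet, with probability tending to one, no two successes occur at any given lag. Also, $\|R-\mathrm{Id}\|_F\to\infty$, so the latent Gaussian series is asymptotically singular with respect to white noise. The conclusion therefore cannot be obtained from contiguity of the latent copulas.
\end{example}

\section{Conclusion}

In a Gaussian copula model, ties create interactions of higher order, but the total information remains comparable to that of the pairs, in every dimension and for all margins. Near independence the two are equivalent, and this is what makes pairwise van der Waerden statistics optimal among all tests. We do not know whether the factor $(1-|\rho_{jk}|)^{-1}$ in \eqref{eq:log} is needed, or whether the dependence on $\lambda$ can be removed for binary margins. Our optimality results concern a specified direction of departure from independence, and composite alternatives remain to be studied.

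\appendix

\section{Auxiliary results}

We use the classical fact that conditioning a normal variable on an interval does not increase its variance. The first lemma is the key to Theorem \ref{thm:main}.

\begin{lem}\label{lem:key}
Let $V$ be bivariate normal with mean $z$, equal variances and correlation $r\in[0,1)$. For $j=1,2$, let $X_j$ be the index of the interval containing $V_j$ in a finite ordered partition of the line. Let $s=(s_1,s_2)$ be the score of $X$ with respect to $z$, and let $u_j$ be the score of $X_j$ with respect to $z_j$. Set $D_j=u_j-s_j$ and $\beta=-E(s_1s_2)$. Then
\begin{equation}\label{eq:key}
Es_j^2-Eu_j^2=ED_j^2\le r\beta,\qquad 0\le E(u_1u_2)\le(1+r)\beta .
\end{equation}
Furthermore, $E(D_1u_2\mid X_1)$ and $E(D_2u_1\mid X_2)$ are non-negative, and both have mean $E(u_1u_2)$.
\end{lem}

\begin{proof}
We may assume that $V$ has standard margins. Differentiating the marginal probabilities gives $E(s_j\mid X_j)=u_j$ and $E(s_k\mid X_j)=0$ for $k\ne j$. It follows that $Es_j^2-Eu_j^2=ED_j^2$, and that
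\begin{gather*}
E(D_2s_2)=-ED_2^2,\qquad E(D_2s_1)=\beta,\\
E(D_2u_1)=E(u_1u_2)=\beta+E(D_1D_2).
\end{gather*}
Let $M(y,x_2)=E(V_2\mid V_1=y,X_2=x_2)$. This is the mean of $N(ry,1-r^2)$ conditioned on an interval, so
$$
\partial_yM=\frac{r}{1-r^2}\,\var(V_2\mid V_1=y,X_2=x_2)\in[0,r].
$$
Thus $M(y,x_2)$ and $ry-M(y,x_2)$ are both non-decreasing in $y$. Now $s=\Sigma^{-1}E(V\mid X)$, where $\Sigma$ is the covariance matrix of $V$, so
$$
rs_1+s_2=E\{M(V_1,X_2)\mid X\},\qquad -s_2=\frac{E\{rV_1-M(V_1,X_2)\mid X\}}{1-r^2}.
$$
Because the intervals are ordered, for fixed $X_2$ the variables $rs_1+s_2$, $D_2$ and $u_1=E(V_1\mid X_1)$ are non-decreasing functions of $X_1$. Also, $E(D_2\mid X_2)=0$. Two non-decreasing functions of one variable have a non-negative covariance. Hence $E(D_2u_1\mid X_2)\ge0$ and
$$
0\le E\{D_2(rs_1+s_2)\}=r\beta-ED_2^2 .
$$
The same holds with the indices exchanged. Finally, $E(D_1D_2)\le r\beta$ by the Cauchy--Schwarz inequality.
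\end{proof}

The remaining lemmas are needed only for Theorem \ref{thm:lan}. Let $\mathrm{He}_k$ be the monic Hermite polynomials. For a single non-degenerate margin, set $h_k=E\{\mathrm{He}_k(Z)\mid X\}/\sqrt{k!}$, so that $h_1=m$.

\begin{lem}\label{lem:herm}
For $k\ge1$ and $1\le p\le4$, $\|h_k\|_p\le q^{1/p}(C\tau)^k$. Also, $q\tau^2\le C\varsigma^2$.
\end{lem}

\begin{proof}
Let $H=\mathrm{He}_k(Z)/\sqrt{k!}$. Hypercontractivity gives $\|H\|_p\le p^{k/2}$ for all $p\ge1$ \citep[Chapter 5]{Janson}. If $q\ge1/2$, this proves the first claim. The second then holds because the event $\{X\le F^{-1}(1/4)\}$ is a half-line for $Z$ with probability in $[1/4,3/4]$.

If $q<1/2$, let $O$ be the event that $X$ differs from its largest atom. H\"older's inequality with exponent $\tau^2$ gives
$$
E(|H|^p\I_O)\le(p\tau^2)^{kp/2}q^{1-1/\tau^2}\le e\,q\,(2\tau)^{kp}.
$$
By Jensen's inequality, this bounds $E(|h_k|^p\I_O)$. Off $O$, $|h_k|=|E(H\I_O)|/(1-q)\le2eq(2\tau)^k$. This proves the first claim. Next, one of the two tails forming $O$ has probability $g\in[q/2,q]$. Hence $\varsigma^2\ge g\,[E\{Z\mid Z>\Phi^{-1}(1-g)\}]^2\ge g\log(e/g)/C$.
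\end{proof}

\begin{lem}\label{lem:mom}
Let $K_{ab}=|\rho_{ab}|\tau_a\tau_b$ for $a\ne b$, and suppose that $\eta=\max K_{ab}$ is below a small universal constant. Then
\begin{equation}\label{eq:pair}
E(m_am_b)=\rho_{ab}\varsigma_a^2\varsigma_b^2\{1+O(\eta)\},\qquad I_{ab}\le\tfrac12\rho_{ab}^2\varsigma_a^2\varsigma_b^2(1+C\eta).
\end{equation}
Moreover, for a set $J$ of at most four indices and exponents $j_a\in\{1,2\}$,
\begin{equation}\label{eq:cover}
\Big|E\prod_{a\in J}m_a^{j_a}\Big|\le C\prod_{a\in J}q_a\tau_a^{j_a}\ \sum_G\prod_{\{a,b\}\in G}K_{ab},
\end{equation}
where $G$ runs over the minimal sets of edges on $J$ that cover $\{a:j_a=1\}$.
\end{lem}

\begin{proof}
By the formula of \citet{Kibble}, the density of $Z_J$ with respect to the standard Gaussian law is
$$
\sum_{(n_\epsilon)}\prod_\epsilon\frac{\rho_\epsilon^{n_\epsilon}}{n_\epsilon!}\prod_{a\in J}\mathrm{He}_{k_a}(z_a),\qquad k_a=\sum_{\epsilon\ni a}n_\epsilon,
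$$
where $\epsilon$ runs over the edges on $J$ and the $n_\epsilon$ over the non-negative integers. Each vertex meets at most three edges, so $\prod_a\sqrt{k_a!}\le\prod_\epsilon3^{n_\epsilon}n_\epsilon!$. The series therefore converges absolutely in $L^2$ when $\eta<1/3$. By Lemma \ref{lem:herm}, $|E(m^jh_k)|\le q(C\tau)^{j+k}$ for $j\in\{1,2\}$ and $k\ge0$, and this mean vanishes when $j=1$ and $k=0$. So the term $(n_\epsilon)$ contributes at most $C\prod_aq_a\tau_a^{j_a}\prod_\epsilon(CK_\epsilon)^{n_\epsilon}$ to the moment, and contributes nothing unless its support contains some $G$. Summing geometric series gives \eqref{eq:cover}.

For $J=\{a,b\}$, the expansion gives $L_{ab}=1+\sum_{k\ge1}\rho_{ab}^kh_{a,k}h_{b,k}$. With norms taken under $P_0$, Lemma \ref{lem:herm} yields
\begin{gather*}
\|L_{ab}-1-\rho_{ab}m_am_b\|_2\le C(q_aq_b)^{1/2}K_{ab}^2\le C\eta|\rho_{ab}|\varsigma_a\varsigma_b,\\
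\|L_{ab}-1\|_3^3\le Cq_aq_bK_{ab}^3\le C\eta\rho_{ab}^2\varsigma_a^2\varsigma_b^2 .
\end{gather*}
Since $x\log x-x+1\le\frac12(x-1)^2+\frac12|x-1|^3$ for $x\ge0$, \eqref{eq:pair} follows.
\end{proof}

\begin{lem}\label{lem:score}
Let $X_1,\ldots,X_n$ be iid, with a margin depending on $n$ such that $nq\to\infty$. Then $E(\widehat m_1-m_1)^2=o(\varsigma^2)$ and $E|\widehat\varsigma^2-\varsigma^2|=o(\varsigma^2)$.
\end{lem}

\begin{proof}
The second claim follows from the first, since $Em_1^4/n\le C\varsigma^4/(nq)$. For the first, by passing to subsequences, it is enough to treat two cases.

Suppose that $q$ is bounded away from zero, so that $\varsigma$ is too. Let $\bar Z_i$ be the mean of the $n_i$ latent values whose observations are tied with $X_i$. Then $\widehat m_i$ and $\bar Z_i$ are the averages, over the same subinterval of $(0,1)$, of $\Phi^{-1}$ and of the empirical quantile function $\Phi_n^{-1}$ of $Z_1,\ldots,Z_n$. Hence $E(\widehat m_1-\bar Z_1)^2\le E\int_0^1(\Phi_n^{-1}-\Phi^{-1})^2$, which does not depend on the margin and tends to zero. Next, $E(1/n_1\mid X_1)\le1/\{n\Delta_F(X_1)\}$, so for any $\varepsilon>0$,
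$$
E(\bar Z_1-m_1)^2=E\frac{\var(Z_1\mid X_1)}{n_1}\le\frac1{n\varepsilon}+E\big[\var(Z_1\mid X_1)\I\{\Delta_F(X_1)\le\varepsilon\}\big].
$$
The last term tends to zero with $\varepsilon$, uniformly in $F$. Indeed, the conditional variance is at most $1$, and cells of mass at most $\varepsilon$ that meet a fixed compact set are uniformly short.

Suppose now that $q\to0$, and let $x_0$ be the largest atom. Write $t(g)=\Phi^{-1}(1-g)$. If a cdf $G$ has mass $1-g$ at $x_0$, with $0<g\le1/2$, then
\begin{equation}\label{eq:tail}
\int\{\cK_G(x)-t(g)\operatorname{sign}(x-x_0)\}^2\,dG(x)\le3g .
\end{equation}
Indeed, by Jensen's inequality each tail contributes at most $E\{Z-t(g)\}_+^2\le g$, and the atom contributes at most $\Phi'\{t(g)\}^2/(1-g)\le g$. Set $y_i=t(q)\operatorname{sign}(X_i-x_0)$. By \eqref{eq:tail}, $E(m_1-y_1)^2\le3q$.

Let $\widehat q$ be the proportion of observations different from $x_0$. When $q/2\le\widehat q\le2q$, one has $|t(\widehat q)-t(q)|\le C$, and \eqref{eq:tail} gives $n^{-1}\sum_i(\widehat m_i-y_i)^2\le Cq$. The complementary event has probability at most $4/(nq)$. On it, Lemma \ref{lem:herm} applied to the empirical cdf bounds the same average by $C(\widehat q+q)\tau^2$. Since $E\widehat q^{\,2}\le2q^2$ for large $n$,
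$$
E(\widehat m_1-m_1)^2\le Cq+Cq\tau^2(nq)^{-1/2}=o(q\tau^2)=o(\varsigma^2).\qedhere
$$
\end{proof}

\begin{lem}\label{lem:perm}
Let $n\ge4$, let $x,y\in\mathbb{R}^n$ have zero sum, let $M$ be a matrix with zero diagonal, and let $\pi$ be a uniform permutation. Then
$$
E\Big(\sum_{a,b}M_{ab}x_{\pi(a)}y_{\pi(b)}\Big)^2\le Cn^{-2}\|M\|_F^2\,|x|^2|y|^2 .
$$
\end{lem}

\begin{proof}
Expand the square and group the quadruples $(a,b,a',b')$ by their pattern of coincidences. Consider a pattern with $k\in\{2,3,4\}$ distinct indices. By the Cauchy--Schwarz inequality, the sum of $|M_{ab}M_{a'b'}|$ over this pattern is at most $n^{k-2}\|M\|_F^2$. The mean of $x_{\pi(a)}y_{\pi(b)}x_{\pi(a')}y_{\pi(b')}$ is a sum over distinct $k$-tuples, divided by $n!/(n-k)!$. By inclusion--exclusion, that sum is a fixed linear combination of unrestricted sums. Each of these either has a factor $\sum x_i=0$ or $\sum y_i=0$, or is at most $|x|^2|y|^2$ in absolute value. So the mean is at most $Cn^{-k}|x|^2|y|^2$ in absolute value.
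\end{proof}

\section{Proofs}

\subsection{Proof of the upper bounds in Theorem \ref{thm:main}}\label{app:main}

The $\sigma$-field of $X_j$ is generated by the countably many events $\{X_j\le x\}$, $x\in\mathbb{Q}$, which are half-lines for $Z_j$. Divergences converge along increasing $\sigma$-fields, so we may assume that each $X_j$ takes finitely many values. We may also assume that $\lambda<1$, since otherwise $R=\mathrm{Id}$.

\smallskip\noindent\emph{Step 1: the flow.}
Let $\Sigma$ be positive definite, with $R-\Sigma$ positive semidefinite. Write $Z=B+V$, where $B$ and $V$ are independent centred Gaussian vectors and $V$ has covariance $\Sigma$. With $H$ denoting Shannon entropy, set
$$
\cI(\Sigma)=\sum_jH(X_j\mid B)-H(X\mid B)\ge0 .
$$
Then $\cI(R)=\cI$, and $\cI(\Sigma)=0$ if $\Sigma$ is diagonal. Let $p(z;x)=P(X=x\mid B=z)$, and let $p_j(z_j;x_j)$ be its margins. Define the scores
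$$
s=\nabla_z\log p(B;X),\qquad u_j=\partial_{z_j}\log p_j(B_j;X_j).
$$
They are square integrable, since $s=\Sigma^{-1}E(V\mid B,X)$ and $u_j=E(V_j\mid B,X_j)/\Sigma_{jj}$.

Let $\Gamma$ be a correlation matrix, possibly singular, and replace $\Sigma$ by $\Sigma-t\Gamma$, for as long as the latter is positive definite. This amounts to adding to $B$ a Brownian motion with covariance $\Gamma$. The functions $p$ and $p_j$ are then positive, smooth, and annihilated by $\mathcal G=\partial_t+\frac12\tr(\Gamma\nabla^2)$. Hence $\mathcal G(p\log p)=\frac12\nabla p^\top\Gamma\nabla p/p$. Apply It\^o's formula and sum over $x$. Localisation is harmless, because $p\log p$ is bounded and its drift is non-negative. Treating each $p_j$ in the same way, one gets
\begin{equation}\label{eq:flow}
-\frac{d}{dt}\cI(\Sigma-t\Gamma)=\frac12\Big\{\sum_jEu_j^2-E(s^\top\Gamma s)\Big\}.
\end{equation}

\smallskip\noindent\emph{Step 2: reduction to pairs.}
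Since $p_j$ depends on $z_j$ only, $E(s_k\mid B,X_j)=u_j\I\{j=k\}$. Therefore $E(u^\top\Gamma s)=\sum_jEu_j^2$, and
$$
0\le E\{(s-u)^\top\Gamma(s-u)\}=E(s^\top\Gamma s)-\sum_jEu_j^2+2\sum_{j<k}\Gamma_{jk}E(u_ju_k).
$$
Now start from $\Sigma=R$, and take $T=1-\lambda$ and $\Gamma=(R-\lambda\,\mathrm{Id})/T$. This is a correlation matrix, and $R-T\Gamma=\lambda\,\mathrm{Id}$. Integrating \eqref{eq:flow} gives
\begin{equation}\label{eq:psi}
\cI\le\sum_{j<k}\Psi_{jk},\qquad \Psi_{jk}=\frac{\rho_{jk}}{T}\int_0^TE(u_ju_k)\,dt .
\end{equation}
It remains to compare $\Psi_{jk}$ with $I_{jk}$, which is a bivariate problem.

\smallskip\noindent\emph{Step 3: proof of the upper bound in \eqref{eq:main}.}
Consider the pair $(1,2)$ and let $\rho=\rho_{12}$. If $\rho=0$, then $\Psi_{12}=0$. Changing the sign of $Z_2$ alters neither $\Psi_{12}$ nor $I_{12}$, so assume that $\rho>0$. Write $I(v,c)$ and $U(v,c)$ for $I(X_1;X_2\mid B)$ and $E(u_1u_2)$ when $(V_1,V_2)$ has variances $v$ and covariance $c\in[0,v)$. Thus $I(1,\rho)=I_{12}$.

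Move $(v,c)$ with velocity $(-1,-g)$, where $r=c/v\le g\le1$. Apply \eqref{eq:flow} to the pair, and apply Lemma \ref{lem:key} conditionally on $B$. With $s$ now the score of the pair and $\beta=-E(s_1s_2)$, one obtains
\begin{equation}\label{eq:rate}
-\frac{dI}{dt}=g\beta-\frac12\sum_{j=1}^2(Es_j^2-Eu_j^2)\ge(g-r)\beta\ge\frac{g-r}{1+r}\,U\ge0 .
\end{equation}
On the path of Step 2, $g=\rho/T$, $v=1-t$ and $c=g(T-t)$. Hence $r\le\rho$ and $g-r=g\lambda/(1-t)\ge g\lambda$. Integrating \eqref{eq:rate} over $[0,T]$ yields $I_{12}\ge\lambda\Psi_{12}/(1+\rho)$. Together with \eqref{eq:psi}, this proves the upper bound in \eqref{eq:main}.

\smallskip\noindent\emph{Step 4: proof of \eqref{eq:log}.}
We first show that $v^2U(v,c)$ is non-decreasing in $v$. Run the flow for the pair with $\Gamma=\mathrm{Id}$, so that $v$ decreases at unit speed and $c$ is fixed. Set
$$
\gamma_j=-\partial_{z_j}u_j=\frac1v-\frac{\var(V_j\mid B,X_j)}{v^2}\in[0,1/v].
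$$
From $\mathcal Gp_j=0$ one gets $\mathcal Gu_j=\gamma_ju_j$. With $D_j=u_j-s_j$, it follows that
$$
\mathcal G(p\,u_1u_2)=p\,(\gamma_1D_1u_2+\gamma_2D_2u_1).
$$
The $u_j$ are Lipschitz in $z$, and $p$ and $\nabla p$ are bounded, so It\^o's formula gives $dU/dt=E(\gamma_1D_1u_2+\gamma_2D_2u_1)$. Since $\gamma_j$ is a function of $(B,X_j)$, the last part of Lemma \ref{lem:key} yields $dU/dt\le2U/v$. So $d(v^2U)/dt\le0$, as claimed.

Return to $g=\rho/T$ and let $v(c)=\lambda+c/g$, so that $\Psi_{12}=\int_0^\rho U\{v(c),c\}\,dc$. Set $k=\lceil2\log(1/\lambda)\rceil$. For $0\le i\le k$, let $v_i=\lambda^{i/k}$ and define $c_i$ by $v(c_i)=v_i$. For $c\in[c_{i+1},c_i]$, one has $v_{i+1}\le v(c)\le v_i-c_i+c\le v_i$, because $g\le1$. As $(v_i/v_{i+1})^2\le e$, the monotonicity just proven gives
$$
U\{v(c),c\}\le e\,U(v_i-c_i+c,\,c).
$$
Now apply \eqref{eq:rate} with velocity $(-1,-1)$, starting from $(v_i,c_i)$. Along this path $r\le c_i/v_i\le\rho$, so
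$$
\int_{c_{i+1}}^{c_i}U(v_i-c_i+c,\,c)\,dc\le\frac{1+\rho}{1-\rho}\,I(v_i,c_i)\le\frac{1+\rho}{1-\rho}\,I_{12}.
$$
The last inequality holds because $I$ is non-increasing along the path of Step 3. Summing over $0\le i<k$ and using \eqref{eq:psi} proves \eqref{eq:log}. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:main} and of Theorem \ref{thm:Q}}\label{app:Q}

Since $\Lambda\,\mathrm{Id}-R$ is positive semidefinite, Theorem 1(i) of \citet{CDP} states that
$$
E\prod_jf_j(Z_j)\le\prod_j\{Ef_j(Z_j)^\Lambda\}^{1/\Lambda}
$$
for all measurable $f_j\ge0$. Apply it to $L_{jk}(X_j,y)^{1/\Lambda}$, $j<k$. Since $EL_{jk}(X_j,y)=1$ for $F_k$-almost every $y$, one gets $EN_k\le1$. In particular, $Q$ is well defined, and $E\log N_k\le0$. Consequently,
$$
0\le\KL(P\,\|\,Q)=\cI-\cI_2/\Lambda+\sum_kE\log N_k\le\cI-\cI_2/\Lambda .
$$
This proves the lower bound in \eqref{eq:main}. The upper bound in \eqref{eq:main} then gives $\KL(P\,\|\,Q)\le\delta\,\cI_2$. By Pinsker's inequality, the powers of any test under $P$ and under $Q$ differ by at most $(\delta\,\cI_2/2)^{1/2}$. Applying this to the optimal test against $Q$ and to the optimal test against $P$ completes the proof. \qed

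\subsection{Proof of Theorem \ref{thm:lan}}\label{app:lan}

Let $S_n=\sum_{a<b}\rho_{ab}m_am_b$. We show that $S_n$ accounts for all the information allowed by Theorem \ref{thm:main}, and then we pass to ranks. With $K_{ab}$ as in Lemma \ref{lem:mom} and $K_{aa}=0$, set
$$
w_a=\sum_bK_{ab}^2q_b,\qquad\kappa^2=\sum_aq_aw_a,\qquad\omega=\sum_aq_aw_a^2 .
$$
By Lemma \ref{lem:herm}, $\kappa^2\le C\sigma_n^2$. We claim that $\max_aw_a\to0$, so that $\omega\to0$. In the non-serial case, $w_a\le\kappa^2/(nq_a)$. In the serial case, writing $K_h$ for the entry at lag $h$, one has $w_a\le2q\sum_{h<n}K_h^2$ and $\kappa^2=2q^2\sum_{h<n}(n-h)K_h^2$. Treating separately the lags with $n-h\le1/(q\eta_n)$ gives $w_a\le(2+\kappa^2)\eta_n$.

\smallskip\noindent\emph{Step 1: the null law of $S_n$.}
Let $W_{ab}=\rho_{ab}m_am_b$. Under $P_0$, these are degenerate functions of pairs of independent variables, and $\var S_n=\sigma_n^2$. By Proposition 3.2 of \citet{deJong}, $S_n/\sigma_n$ is asymptotically standard normal if the sums over distinct indices of $E_0W_{ab}^4$, of $E_0(W_{ab}^2W_{ab'}^2)$ and of $E_0(W_{ab}W_{ba'}W_{a'b'}W_{b'a})$ are $o(\sigma_n^4)$. By Lemma \ref{lem:herm}, the first two sums are at most $C\eta_n^2\kappa^2$ and $C\omega$. The third differs from $\tr A^4$ by at most $2\sum_a(\sum_bA_{ab}^2)^2$, so its absolute value is at most $3\|A\|^2\|A\|_F^2\to0$. Hence $S_n$ converges in law to $N(0,\sigma^2)$ under $P_0$.

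\smallskip\noindent\emph{Step 2: estimates under the alternative.}
By \eqref{eq:pair} and Theorem \ref{thm:main},
\begin{equation}\label{eq:budget}
ES_n\to\sigma^2,\qquad\limsup_{n\to\infty}\cI\le\sigma^2/2 .
\end{equation}
Next, expand $ES_n^2$ and apply \eqref{eq:cover}. A minimal edge cover of four vertices is a perfect matching or a star. After relabelling the indices, $ES_n^2$ is at most $C$ times
\begin{multline*}
\sum q_aq_bK_{ab}^2+\sum q_aq_bq_{b'}K_{ab}K_{ab'}\,(K_{bb'}+K_{ab}K_{ab'})\\
+\sum q_aq_bq_{a'}q_{b'}K_{ab}K_{a'b'}\,(K_{ab}K_{a'b'}+K_{aa'}K_{bb'}+K_{ab}K_{aa'}K_{ab'}).
\end{multline*}
By the Cauchy--Schwarz inequality, the six terms are at most $\kappa^2$, $\kappa^3$, $\omega$, $\kappa^4$, $\kappa^4$ and $\omega\kappa$, respectively. So $\nu=\limsup_nES_n^2$ is finite.

\smallskip\noindent\emph{Step 3: the likelihood ratio.}
For $M>0$, let $g_M(x)=\max\{-M,\min(x,M)\}$, and let $Q_M$ have density proportional to $e^{g_M(S_n)}$ with respect to $P_0$. Then
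$$
\KL(P\,\|\,Q_M)=\cI-Eg_M(S_n)+\log E_0e^{g_M(S_n)} .
$$
Since $g_M(x)\ge x-x^2/M$, Step 1 and \eqref{eq:budget} give
$$
\limsup_{n\to\infty}\KL(P\,\|\,Q_M)\le-\frac{\sigma^2}2+\frac\nu M+\log\int e^{g_M(\sigma x)}d\Phi(x),
$$
and the right side tends to $0$ as $M\to\infty$. By Pinsker's inequality, so does $\limsup_nE_0|dP/dP_0-dQ_M/dP_0|$. The limiting normalising constant of $Q_M$ tends to $e^{\sigma^2/2}$, and $S_n$ is tight under $P_0$. Therefore $dP/dP_0-\exp(S_n-\sigma^2/2)\to0$ in $P_0$-probability, and
\begin{equation}\label{eq:lan}
\log\frac{dP}{dP_0}=S_n-\frac{\sigma^2}2+o_{P_0}(1).
\end{equation}

\smallskip\noindent\emph{Step 4: passing to ranks.}
We work under $P_0$. Lemma \ref{lem:score} holds uniformly over the components, since it can be applied to the worst one for each $n$. Using also the independence of the components in the non-serial case, it gives $\widehat\sigma_n\to\sigma$ in probability. Note that the estimated scores of each component sum to zero.

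In the non-serial case, let $\mathbf m_j$ and $\widehat{\mathbf m}_j$ be the vectors of the $n$ true and estimated scores of component $j$. These vectors have mean zero and are independent for different $j$. Hence the terms of
$$
\widehat S_n-S_n=\sum_{j<k}\rho_{jk}\big\{(\widehat{\mathbf m}_j-\mathbf m_j)^\top\widehat{\mathbf m}_k+\mathbf m_j^\top(\widehat{\mathbf m}_k-\mathbf m_k)\big\}
$$
are centred and uncorrelated. By exchangeability, the covariance matrix of $\widehat{\mathbf m}_k$ has norm $\frac{n}{n-1}E_0\widehat\varsigma_k^2=O(\varsigma_k^2)$, while that of $\mathbf m_j$ has norm $\varsigma_j^2$. Lemma \ref{lem:score} then yields $E_0(\widehat S_n-S_n)^2=o(\sigma_n^2)$.

In the serial case, let $R_0=R-\mathrm{Id}$, let $\bar m$ be the mean of the $n$ true scores, and let $\mathbf m^\circ=\mathbf m-\bar m\mathbf 1$. Then
$$
2(\widehat S_n-S_n)=(\widehat{\mathbf m}-\mathbf m^\circ)^\top R_0(\widehat{\mathbf m}+\mathbf m^\circ)-2\bar m\,\mathbf 1^\top R_0\mathbf m+\bar m^2\,\mathbf 1^\top R_0\mathbf 1 .
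$$
The last two terms together have expected absolute value at most $3\varsigma^2\|R_0\|=3\|A\|\to0$. For the first, condition on the unordered sample and apply Lemma \ref{lem:perm}. One has $\|R_0\|_F^2=2\sigma_n^2/\varsigma^4$, $|\widehat{\mathbf m}-\mathbf m^\circ|^2\le|\widehat{\mathbf m}-\mathbf m|^2=o_{P_0}(n\varsigma^2)$ and $|\widehat{\mathbf m}+\mathbf m^\circ|^2=O_{P_0}(n\varsigma^2)$. So this term also tends to zero in probability.

In both cases, $\sigma T_n=S_n+o_{P_0}(1)$. With \eqref{eq:lan} and Step 1, this gives the expansion and the null limit. Le Cam's first and third lemmas give contiguity and the limit under $P$, and the Neyman--Pearson lemma gives the bound on the power. \qed

\end{document}
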